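# A Sharp Resolution Limit for Tuning the Integer-Fractional Gradient Algorithm in Back Propagation Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mixed integer-fractional (MIF) algorithm trains backpropagation (BP) networks with the ordinary gradient plus $\tau$ times a Caputo-type gradient of order $\alpha\in(0,1)$. This paper determines how finely $\tau$ can be tuned in the worst case. For bounded weights and a bounded training horizon, the result of training is Lipschitz in $\tau$ and in the initial weights, up to an additive term of order $\eta^{1/\alpha}$, where $\eta$ is the learning rate. The exponent $1/\alpha$ is also an exact computational threshold. Consider three-layer sigmoid networks trained for $L$ steps with $\eta LS\le1/4$, where $S$ is the number of samples times the number of weights, and let $\alpha$ be rational. At a test margin of order $(S\eta)^\theta$, tuning takes polynomial time if $\theta\le1/\alpha$. If $\theta>1/\alpha$, it is NP-hard to distinguish a best test accuracy of 100% from one of at most 50%, even with two hidden neurons. In the same setting, the learning rate of ordinary BP can be tuned in polynomial time for every $\theta$.

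**Keywords:** BP neural networks; fractional-order differentiation; parameter tuning; stability; NP-hardness

## 1. Introduction

Integer-order gradient descent on a smooth error function depends on its parameters in a regular way. Over a bounded training horizon, a small change in the learning rate or the initial weights causes a proportionally small change in the trained network. This is what justifies tuning on a grid.

Fractional-order differentiation adds further parameters. Wang et al. [1] trained BP networks with a Caputo-type gradient, and Bao et al. [2] extended the approach to deep networks. Zhang et al. [3] combined the two kinds of gradient in the MIF algorithm and gave a convergence analysis under bounded weights. They selected $\eta$ and $\alpha$, and then chose the mixing parameter $\tau$ from nine values by test accuracy. They named this manual tuning as a limitation and suggested heuristic search as future work.

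The sensitivity of gradient methods has been studied in several settings. Hardt et al. [4] proved stability for smooth losses. Bassily et al. [5] and Attia and Koren [6] showed that nonsmooth convex losses add a term of order $\eta\sqrt L$ to the deviation after $L$ steps. Chen et al. [7] analyzed the Euler error for strongly convex functions with Hölder gradients. These results do not cover MIF, in which the loss is smooth and the irregularity comes from the update rule.

The complexity of tuning has also received attention. Gupta and Roughgarden [8] analyzed grid search for the step size under convexity and smoothness assumptions, and Sharma [9] gave sample complexity bounds that include sigmoid networks. Chatziafratis et al. [10] showed that online gradient descent can encode general computations. Closest to this paper, Sharma [11] proved fat-shattering lower bounds for step-size tuning, and NP-hardness for the iteration count on specially constructed piecewise objectives. It remains to ask whether one fixed optimizer can make tuning hard on a smooth network, with arbitrarily small steps, in a regime where ordinary gradient descent is easy to tune.

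This paper shows that MIF does so, and finds the exact scale at which it happens.

1. With bounded weights, gradients and gradient Lipschitz constant, and over a bounded horizon, MIF is Lipschitz stable up to a term of order $\eta^{1/\alpha}$ (Theorem 1). For the short instances of Definition 1, grid search therefore succeeds at margins above this scale (Theorem 2).
2. Just below this scale, there are short instances in which $\tau$ alone gives $k$ test inputs all $2^k$ labelings, in a network with $O(k)$ weights (Theorem 3).
3. At any polynomially smaller margin, tuning $\tau$ is NP-hard (Theorem 4). Unless P = NP, no polynomial-time search method improves on the margin exponent of grid search.

The lower bounds use both parts of the mixture. The integer-order term carries each weight through zero at a scheduled step. At that step, the fractional term applies the function $|u|^{1-\alpha}$ to a small signal stored in the weight. The zero crossings thus act as the gates of a circuit.

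Section 2 describes the network and the tuning problem, and Section 3 contains the stability analysis. Section 4 constructs the hard instances and compares the algorithms. Section 5 concludes.

## 2. Method

### 2.1. Network Structure

The network has $n$ inputs, $h$ hidden neurons and one output, with activation $f(u)=1/(1+e^{-u})$. The vector $w$ collects the $W=h(n+1)$ weights. For $t$ training samples with inputs $\mathbf x^d\in[-1,1]^n$ and labels $\hat z^d\in\{0,1\}$, the output and the error are

$$z(w,\mathbf x)=f\Big(\sum_{j=1}^h q_jf(P_j\mathbf x)\Big),\qquad E(w)=\frac12\sum_{d=1}^t\big(\hat z^d-z(w,\mathbf x^d)\big)^2. \tag{1}$$

Test inputs also lie in $[-1,1]^n$. The *margin* of a sample $(\mathbf x,\hat z)$ is $(2\hat z-1)(z(w,\mathbf x)-\frac12)$. The sample is classified correctly when its margin is positive.

Put $S=tW$, and let $\|\cdot\|$ be the maximum norm. On the box $\|w\|\le2$, the first partial derivatives of $z$ are at most $1/4$ in modulus. The second partial derivatives of each term of $E$ are at most $1$. Hence, on this box,

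$$\|\nabla E\|\le t/4,\quad \|\nabla E(w)-\nabla E(w')\|\le S\|w-w'\|,\quad |z(w,\mathbf x)-z(w',\mathbf x)|\le W\|w-w'\|. \tag{2}$$

### 2.2. Fractional Parameter Update

Fix $\alpha\in(0,1)$ and write $\beta=1-\alpha$ and $g=-\nabla E$. The MIF update of [3], Equations (17)–(20), applied to $E$ is

$$w_i^{l+1}=w_i^l+\eta\,m(w_i^l)\,g_i(w^l),\qquad m(u)=1+c|u|^\beta,\qquad c=\frac{\tau}{\Gamma(2-\alpha)}. \tag{3}$$

The power in [3] is written without an absolute value. We read it as $|u|^\beta$, which is real and nonnegative for weights of both signs. We will often use the elementary inequality

$$\big||u|^\beta-|v|^\beta\big|\le\min\big\{|u-v|^\beta,\ |u-v|\max(|u|,|v|)^{-\alpha}\big\}. \tag{4}$$

**Definition 1.** *A short instance consists of a network, training and test samples, initial weights with $\|w^0\|\le1$, a learning rate $\eta$, and a number of steps $L\ge1$ with $\eta LS\le1/4$. The parameter $\tau$ ranges over $[0,1]$, and test margins are evaluated at $w^L$.*

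Since $\Gamma(2-\alpha)>0.88$, we have $c<1.2$ and $m<4$ on $[-2,2]$. By (2), every run of a short instance stays in the box $\|w\|\le2$. Moreover $\eta Sm\le1$, so Taylor's formula gives

$$E(w^{l+1})\le E(w^l)-\frac\eta2\sum_i g_i(w^l)^2 .$$

Thus the weights are bounded and the error is monotone throughout the run, as in the convergence analysis of [3].

**Definition 2.** *Fix rational $\alpha\in(0,1)$ and $\theta>0$, and let $C_0=C_0(\alpha)$ be the constant of Theorem 2. The input of $\mathrm{TUNE}(\theta)$ is a short instance with rational data, in which $1/\eta$ is an integer written in unary. The task is to distinguish two cases.*

- *YES: some $\tau$ gives every test sample a margin of at least $C_0(S\eta)^\theta$.*
- *NO: every $\tau$ gives a test accuracy of at most 50%.*

The unary encoding ensures that the number of training steps is polynomial in the input length.

### 2.3. Algorithm

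The upper bound is attained by grid search in finite precision.

**Algorithm 1** Grid tuning at margin $\mu$

1. Set $\zeta=\mu/C_0$. Choose a grid of $O(1/\zeta)$ points in $[0,1]$ that includes both endpoints and has spacing at most $\zeta/6$.
2. For each grid value, perform $L$ updates (3). Compute each multiplier as a number in $[1,4]$ with error at most $\zeta/2$, and each gradient entry with error at most $t\min(\zeta,1/L)$. Multiply and add these numbers exactly.
3. Evaluate the test outputs to within $\mu/8$. Count the samples whose computed margin is at least $\mu/2$.
4. Return a grid value with the largest count.

## 3. Stability Analysis

We compare a run $w^0,\dots,w^L$ of (3) with a perturbed run $\tilde w^0,\dots,\tilde w^L$. In Theorem 1, $E$ can be any differentiable function and the horizon $T=\eta L$ is arbitrary.

**Assumption 1.** *Both runs lie in a set on which $\|g\|\le G$, $g$ is $\Lambda$-Lipschitz, and $m(w_i)\le M$ for all $i$. Also $c\le M$.*

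**Assumption 2.** *The perturbed run satisfies $\tilde w_i^{l+1}=\tilde w_i^l+\eta\tilde m_i^l\tilde g_i^l$, where*

$$1\le\tilde m_i^l\le M,\qquad|\tilde m_i^l-m(\tilde w_i^l)|\le\zeta,\qquad|\tilde g_i^l-g_i(\tilde w^l)|\le G\min(\zeta,1/L).$$

Assumption 2 covers changes of $\tau$ and $\alpha$ as well as rounding errors.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $\alpha$ and $M$, such that*

$$\max_{l\le L}\|w^l-\tilde w^l\|\le Ce^{C\Lambda T}\Big(\|w^0-\tilde w^0\|+GT\zeta+(G\eta)^{1/\alpha}\Big). \tag{5}$$

**Theorem 2.** *There is an integer $C_0=C_0(\alpha)$ such that the following hold for every short instance and every $\mu$ with $C_0(S\eta)^{1/\alpha}\le\mu\le1/2$.*

*(a) The value returned by Algorithm 1 classifies correctly at least as many test samples as any $\tau\in[0,1]$ classifies with margin $\mu$.*

*(b) If varying $\tau$ gives $k$ inputs all $2^k$ labelings with margin $\mu$, then $k\le\log_2(1/\mu)+O(1)$.*

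*In particular, $\mathrm{TUNE}(\theta)$ is solvable in polynomial time for $\theta\le1/\alpha$.*

The proof uses the coordinate $\psi$ in which the continuous-time version of (3) has no multiplier, as in mirror descent [12]. The difficulty is that the discrete remainder $R$ is not Lipschitz. For $\rho>0$, define

$$\psi(u)=\int_0^u\frac{dv}{m(v)},\qquad R(u,s)=\psi(u+sm(u))-\psi(u)-s,$$

$$\chi(u)=\int_0^u\frac{dv}{|v|^\alpha(|v|+\rho)},\qquad A(u,s)=|s|\int_{|u|}^{|u|+|s|}\chi'(v)\,dv .$$

By scaling, $|\chi|\le C\rho^{-\alpha}$.

**Lemma 1.** *If $|u|\le|v|$, $m(v)\le M$ and $c\le M$, then*

$$|R(v,s)-R(u,s)|\le C(|u-v|+\rho)A(u,s).$$

**Proof of Lemma 1.** Put $a=|u|$, $b=a+\rho$, $d=|u-v|$ and $\sigma=|s|$. We may assume $\sigma>0$.

First suppose $\sigma\ge b/(4M)$. Then $A(u,s)\ge\sigma\frac b{4M}\chi'(2b)\ge\sigma b^{-\alpha}/C$. We have

$$R(v,s)-R(u,s)=\psi(v+sm(v))-\psi(v+sm(u))+\int_u^v\big(\psi'(y+sm(u))-\psi'(y)\big)dy.$$

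By (4), the first difference is at most $c\sigma((b+d)^\beta-a^\beta)\le c\sigma(d+\rho)b^{-\alpha}$ in modulus. The integral is at most $cd(M\sigma)^\beta\le Cd\sigma b^{-\alpha}$. This proves the claim in this case.

Now suppose $\sigma<b/(4M)$. Then

$$A(u,s)\ge\frac{\sigma^2(a+\sigma)^{-\alpha}}{2b}. \tag{6}$$

The remainder $R(y,s)$ is the integral of $1/m-1/m(y)$ from $y$ to $y+sm(y)$. Thus (4) gives $|R(y,s)|\le C\sigma^2(|y|+\sigma)^{-\alpha}$ for $y=u,v$. Together with (6), this settles the case $d+\rho\ge b/2$.

If $d+\rho<b/2$, then $a>b/2>d$ and $M\sigma<a/2$. So $u$ and $v$ have the same sign. For $y$ between them, Taylor's formula and (6) give

$$|\partial_yR(y,s)|=\frac{|m(y)+sm(y)m'(y)-m(y+sm(y))|}{m(y)\,m(y+sm(y))}\le C\sigma^2a^{-1-\alpha}\le CA(u,s).$$

Integration from $u$ to $v$ completes the proof. □

**Proof of Theorem 1.** We first bound the sum of $A$ along each run, and then compare the runs.

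Fix $i$, and let $s^l=\eta g_i(w^l)$ and $\tilde s^l=\eta\tilde g_i^l$. The assumptions give $|\tilde s^l|\le2\eta G$ and $|\tilde s^{l+1}-\tilde s^l|\le2M\Lambda G\eta^2+2\eta G/L$. Therefore

$$|\tilde s^0|+|\tilde s^{L-1}|+\sum_{l<L-1}|\tilde s^{l+1}-\tilde s^l|\le V:=\eta G(6+2M\Lambda T).$$

Choose $\rho=V^{1/\alpha}$. The function $\chi'$ is even and decreasing in $|v|$, and $\tilde m_i^l\ge1$. Hence, using summation by parts in the second step,

$$\sum_{l<L}A(\tilde w_i^l,\tilde s^l)\le\sum_{l<L}\tilde s^l\big(\chi(\tilde w_i^{l+1})-\chi(\tilde w_i^l)\big)\le CV\rho^{-\alpha}=C. \tag{7}$$

The same bound holds for the unperturbed run. It does not depend on how often the weight crosses zero.

At step $l$, let $s$ be $s^l$ if $|w_i^l|\le|\tilde w_i^l|$, and $\tilde s^l$ otherwise. In each run, the new weight differs from the image of the old weight under $u\mapsto u+sm(u)$ by at most $C\eta(\Lambda\|w^l-\tilde w^l\|+G\zeta)$. The function $\psi$ is 1-Lipschitz, and $\psi'\ge1/M$ between $w_i^l$ and $\tilde w_i^l$. By Lemma 1, the quantity $\Phi^l=|\psi(w_i^l)-\psi(\tilde w_i^l)|+\rho$ satisfies

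$$\Phi^{l+1}\le\big(1+CA(w_i^l,s^l)+CA(\tilde w_i^l,\tilde s^l)\big)\Phi^l+C\eta\big(\Lambda\|w^l-\tilde w^l\|+G\zeta\big).$$

By (7), the product of the factors multiplying $\Phi^l$ is bounded. Iterating, and then maximizing over $i$, we obtain

$$\|w^l-\tilde w^l\|\le C\Big(\|w^0-\tilde w^0\|+\rho+GT\zeta+\eta\Lambda\sum_{j<l}\|w^j-\tilde w^j\|\Big).$$

The discrete Gronwall inequality gives (5), with $(6+2M\Lambda T)^{1/\alpha}$ absorbed into $Ce^{C\Lambda T}$. □

**Proof of Theorem 2.** The computed gradient entries are at most $t$ in modulus, so the computed runs also stay in the box $\|w\|\le2$. On this box, changing $\tau$ by at most $\zeta/6$ changes $m$ by at most $\zeta/2$.

Compare the computed run at a grid value with the exact run at any $\tau$ within $\zeta/6$ of it. Theorem 1 applies with $G=t$, $\Lambda=S$ and $M=4$. By (2), the outputs differ by at most $C_1(\zeta+(S\eta)^{1/\alpha})$, where $C_1=C_1(\alpha)$. For $C_0\ge8C_1$, this is at most $\mu/4$.

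A sample with margin $\mu$ at $\tau$ therefore has computed margin at least $5\mu/8$ at the nearest grid value. A counted sample has exact margin at least $\mu/8$ at that grid value. This proves (a). Two values of $\tau$ with the same nearest grid value cannot give different labelings with margin $\mu$. Hence $2^k=O(1/\mu)$, which proves (b).

Finally, let $\theta\le1/\alpha$ and $\mu=C_0(S\eta)^\theta$. If $\mu>1/2$, answer NO. Otherwise answer YES exactly when some grid value counts every test sample. Since $1/\mu\le\eta^{-\theta}$, this takes polynomial time. □

## 4. Lower Bounds

In this section, $\alpha,\tau_0\in(0,1)$ are fixed rational numbers, and constants may depend on them.

**Theorem 3.** *There is a constant $C$ with the following property. For every $k\ge2$ there is an integer $B\le k^C$ such that, for every $\eta=1/(BJ)$ with integer $J\ge B$, some short instance with $h=2$, $n=k+4$ and $S\le k^C$ has $k$ test inputs that receive all $2^k$ labelings, with margin at least $k^{-C}\eta^{1/\alpha}$, as $\tau$ varies in $[\tau_0,\tau_0+\eta^{1/\alpha}]$.*

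**Theorem 4.** *For every rational $\theta>1/\alpha$, the problem $\mathrm{TUNE}(\theta)$ is NP-hard. This holds with two hidden neurons and a test set containing one sample of each class.*

By Theorems 2(b) and 3, the number of arbitrary labels that $\tau$ can fit at margin $C_0(S\eta)^\theta$ jumps from $O(\log(1/\eta))$ to a power of $1/\eta$ as $\theta$ passes $1/\alpha$.

### 4.1. Preparation of the Network

Take integers $N\ge2$ and $1\le r\le N$. Take rational numbers $a_{ij}$ $(1\le j<i\le r)$ and $b_i$ $(1\le i\le r)$ of modulus at most $N$. We will make the run imitate the recursion $u_i=b_i+\sum_{j<i}a_{ij}|u_j|^\beta$. For an integer $J\ge1/T$, set

$$T=N^{-\nu},\qquad L=(r+1)J,\qquad\eta=T/L,\qquad l_i=iJ,\qquad\varepsilon=1/N.$$

We write $O^*(Z)$ for a quantity of modulus at most $CN^CZ$, where $C$ depends only on $\alpha$ and $\tau_0$, and not on $\nu$ or $J$. The integer $\nu=\nu(\alpha,\tau_0)$ is chosen so large that all terms $O^*(T^\alpha)$ and $O^*(T^\beta)$ below are as small as required.

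Index the input coordinates by $0,\dots,r+1$, with unit vectors $\mathbf e_i$. Let $\mathcal X$ be the list of vectors

$$\mathbf e_0,\dots,\mathbf e_r\qquad\text{and}\qquad\pm(\mathbf e_i-\gamma_{ij}\mathbf e_j),\quad\gamma_{ij}=\frac{a_{ij}}{N(i-j)}\quad(1\le j<i\le r).$$

The training samples are $(\mathbf x,1)$ and $(-\mathbf x,0)$ for $\mathbf x\in\mathcal X$. We use two hidden neurons, initialized with $P_1=-P_2=p$ and $q_1=-q_2=q$. Then $z=f(q\tanh(p\cdot\mathbf x/2))$.

Adding the contributions of $(\mathbf x,1)$ and $(-\mathbf x,0)$ shows that the gradient of $E$ with respect to $(P_1,q_1)$ equals $\nabla F(p,q)$, where

$$F(p,q)=\sum_{\mathbf x\in\mathcal X}\ell(p\cdot\mathbf x,q),\qquad\ell(a,q)=\frac12\big(1-f(q\tanh(a/2))\big)^2=\frac18-\frac{qa}{16}+\frac{q^2a^2}{128}+O(|a|^3).$$

The gradient with respect to $(P_2,q_2)$ is $-\nabla F$. Since $m$ is even, the symmetry persists, and $(p,q)$ follows (3) with $g=-\nabla F$.

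We set $p_{r+1}=1$. This weight never changes, and from now on $w=(p_0,\dots,p_r,q)$. We call $p_1,\dots,p_r$ the *gates*. The weight $p_0$ will measure the distance of $\tau$ from $\tau_0$.

Consider the box $|p_i|\le2T$ $(0\le i\le r)$, $|q-1|\le2T$. All derivatives of $F$ of orders one to three are $O^*(1)$ there. The expansion of $\ell$ gives

$$g_i=\frac1{16}+O^*(T),\qquad g_q=O^*(T),\qquad\partial_jg_i=\frac{\gamma_{ij}}{32}+O^*(T)\quad(1\le j<i\le r). \tag{8}$$

Also $m(p_i)=1+O(T^\beta)$. Hence, for every $\tau\in[0,1]$,

$$\frac1{18}\le g_i\le m(p_i)g_i\le\frac1{12},\qquad|m(q)g_q|\le\frac{T^\beta}2. \tag{9}$$

A run with $|p_i^0|\le T$ and $q^0=1$ therefore stays in the box for $L$ steps. Since $S=O^*(1)$, the instance is short.

**Lemma 2.** *For $\tau=\tau_0$ there is a reference run $\bar w$ with $\bar p_0^0=T$, $\bar q^0=1$, and $\bar p_i^{l_i}=0$ for every gate. It satisfies $\eta|l-l_i|/20\le|\bar p_i^l|\le T/10$ for every gate. In every coordinate,*

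$${\sum_{l<L}}'\ \eta|\bar w_i^l|^{-\alpha}\le CT^\beta, \tag{10}$$

*where the prime omits $l=l_i$ for a gate. The run can be computed to any inverse-polynomial accuracy in time polynomial in $L$ and the length of the data.*

**Proof of Lemma 2.** Consider all arrays $(w^l)_{0\le l\le L}$ with the prescribed values, whose $p_i$-increments lie in $[\eta/20,\eta/10]$ and whose $q$-increments lie in $[-\eta,\eta]$. They form a nonempty closed set, and they lie in the box. Each satisfies the stated bounds on the gates, together with $p_0^l\ge T$ and $q^l\ge1/2$. These bounds imply (10).

Map such an array to the array with the same prescribed values and with increments $\eta m(w_i^l)g_i(w^l)$. By (9), the set is mapped into itself. Any two arrays in the set agree in gate $i$ at time $l_i$. So (4) and (10) show that the map has Lipschitz constant $O^*(T^\beta)\le1/2$ in the maximum norm. Its fixed point is the required run.

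The iterates converge geometrically. The slack in (9) keeps them in the set when the increments are rounded, which gives the last claim. □

### 4.2. Zero Crossings as Gates

Let $c_0$ be the value of $c$ at $\tau_0$. Define two scales and a rescaled parameter by

$$\delta=\Big(\frac{c_0\eta T}{512N(r+1)}\Big)^{1/\alpha},\qquad D=\frac{32N(r+1)}T\,\delta=\frac{c_0\eta\delta^\beta}{16},\qquad\omega=\frac{(c-c_0)T^{1+\beta}}\delta. \tag{11}$$

Since $\eta\le T^2$, we have $\delta\le T^3$. Since $1/\alpha\ge1+\beta$, the condition $|\omega|\le1$ implies $|\tau-\tau_0|\le|c-c_0|\le\eta^{1/\alpha}\le T$. In particular, it implies $\tau\in[0,1]$.

The initial weights of the instance are $p_0^0=T$, $q^0=1$, and rational numbers $p_i^0$ within $T\delta$ of $\bar p_i^0+b_i\delta$. They do not depend on $\tau$, and $|p_i^0|\le T$. For the run with parameter $\tau$ and for $1\le i\le r$, put

$$u_i=\frac{p_i^{l_i}}\delta,\qquad v_i=b_i+\sum_{j<i}a_{ij}|u_j|^\beta,\qquad y_i=\frac{p_i^L-\bar p_i^L}D,\qquad y_0=\frac{p_0^L-\bar p_0^L}\delta.$$

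These are continuous functions of $\omega$.

**Lemma 3.** *There are numbers $\kappa_0,\dots,\kappa_r\in(0,1]$, independent of $\tau$, with $\kappa_0\ge1/20$ and $\kappa_1\ge1/(800(r+1)^2)$, such that the following hold for $1\le i\le r$.*

*(a) For every $\tau\in[0,1]$, we have $|y_0-\kappa_0\omega|\le\varepsilon(1+|\omega|)$ and $y_i\ge-\varepsilon(1+|\omega|)$.*

*(b) If $|\omega|\le1$, then $\big|y_i-|u_i|^\beta\big|\le\varepsilon$ and $|u_i-v_i-\kappa_i\omega|\le\varepsilon$.*

**Proof of Lemma 3.** We first bound the deviation $\Delta^l=w^l-\bar w^l$, and then identify its leading terms. Subtracting the two updates gives $\Delta_i^{l+1}-\Delta_i^l=\varphi_1+\varphi_2+\varphi_3$, where

$$\varphi_1=\eta(c-c_0)|\bar w_i^l|^\beta g_i(\bar w^l),\qquad\varphi_2=\eta c\big(|w_i^l|^\beta-|\bar w_i^l|^\beta\big)g_i(\bar w^l),$$

$$\varphi_3=\eta\,m(w_i^l)\big(g_i(w^l)-g_i(\bar w^l)\big).$$

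By (9), $\sum_l|\varphi_1|\le|\omega|\delta$ in every coordinate. Define

$$\kappa_i=T^{-1-\beta}\sum_l\eta|\bar p_i^l|^\beta g_i(\bar w^l),$$

where the sum is over $l<l_i$ for a gate and over $l<L$ for $i=0$. The corresponding sum of $\varphi_1$ is $\kappa_i\omega\delta$, and $0<\kappa_i\le1$. From $\bar p_0^l\ge T$ we get $\kappa_0\ge1/20$. Also

$$\kappa_1\ge T^{-1-\beta}\sum_{j=1}^J\frac\eta{20}\Big(\frac{\eta j}{20}\Big)^\beta\ge\frac1{800(r+1)^2}.$$

For gate $i$ at time $l_i$, we have

$$\varphi_2=\eta c\,g_i(\bar w^{l_i})\,|\Delta_i^{l_i}|^\beta\ge0. \tag{12}$$

In all other cases, (4) gives $|\varphi_2|\le\eta|\bar w_i^l|^{-\alpha}|\Delta_i^l|$, and these terms are summed using (10). Finally, $\varphi_3=O^*(\eta\|\Delta^l\|)$.

Let $Y=\max_l\|\Delta^l\|$. Let $X$ be the largest deviation of $p_0$ or $q$ at any time, or of a gate $i$ at a time $l\le l_i$. Put $\Omega=1+|\omega|$. Since $\Delta^0=O^*(\delta)$, summation yields

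$$X\le O^*(\Omega\delta)+CT^\beta X+O^*(T)Y,\qquad Y\le O^*(\Omega\delta)+\eta X^\beta+O^*(T^\beta)Y.$$

Absorb the terms with the factor $T^\beta$ and use $T\eta=O^*(\delta^\alpha)$. This gives $X/\delta=O^*(\Omega+(X/\delta)^\beta)$. Because $\beta<1$, we conclude that

$$X=O^*(\Omega\delta),\qquad Y=O^*(\Omega D). \tag{13}$$

The function $g_0$ depends only on $p_0$ and $q$, and $\Delta_0^0=0$. Hence $\Delta_0^L=\kappa_0\omega\delta+O^*(T^\beta X)$, which is the first claim of (a). For a gate $j$ and $l>l_j$, (11)–(13) and $\delta\le TD$ give

$$\frac{\Delta_j^l}D=16\,g_j(\bar w^{l_j})\frac c{c_0}|u_j|^\beta+O^*(T^\beta\Omega).$$

The main term is nonnegative, which completes (a).

Now let $|\omega|\le1$. Then $c/c_0=1+O(T)$ and $u_j=O^*(1)$. By (8),

$$\Delta_j^l=D\big(|u_j|^\beta+O^*(T^\beta)\big)\qquad(l>l_j). \tag{14}$$

This proves the first claim of (b).

It remains to sum $\varphi_3$ for gate $i$ over $l<l_i$. Apply the mean value theorem to $g_i$. The deviations covered by $X$ contribute $O^*(T\delta)$ in total. Each gate $j<i$ satisfies (14) at exactly $(i-j)J-1$ of these times. By (8),

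$$\sum_{l<l_i}\varphi_3=\sum_{j<i}\big((i-j)J-1\big)\frac{\eta\gamma_{ij}}{32}D|u_j|^\beta+O^*(T^{1+\beta}D)=\delta\sum_{j<i}a_{ij}|u_j|^\beta+O^*(T^\beta\delta).$$

Here we used $\eta JD=32N\delta$, $1/J\le T$ and $TD=O^*(\delta)$. We add $\Delta_i^0=b_i\delta+O(T\delta)$, the sum $\kappa_i\omega\delta$ of $\varphi_1$, and the sum $O^*(T^\beta\delta)$ of $\varphi_2$. Dividing by $\delta$ proves the second claim of (b). □

The numbers $y_i$ can be read by test inputs. Let $\lambda(y)=\lambda_*+\sum_{i=0}^r\lambda_iy_i$ have coefficients of modulus at most $N$. Consider the input

$$x_0=\frac{\lambda_0}N,\qquad x_i=\frac{\delta\lambda_i}{ND}\quad(1\le i\le r),\qquad x_{r+1}=\frac{\delta\lambda_*}N-\sum_{i=0}^rx_i\bar p_i^L.$$

It lies in $[-1,1]^n$ and satisfies $p^L\cdot\mathbf x=\delta\lambda(y)/N$. Round its entries within $[-1,1]$ to accuracy $\varepsilon\delta/(Nn)$. This gives a rational input $\mathbf x^\lambda$ with

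$$\Big|\frac N\delta\,p^L\cdot\mathbf x^\lambda-\lambda(y)\Big|\le\varepsilon\qquad\text{for every }\tau\in[0,1]. \tag{15}$$

The quantity $z-\frac12$ is an odd increasing function of $a=p^L\cdot\mathbf x$. Since $q^L\ge0.9$,

$$z-\tfrac12\ge a/20\qquad(0\le a\le1). \tag{16}$$

### 4.3. Fitting Arbitrary Test Labels

Let $r\ge k+2$, and let $\xi\in(0,1/10]$ be rational. Put $K_0=9600(r+1)^2/\xi$ and $K=8/(\beta\xi)$. Choose the coefficients of the first $k+2$ gates so that

$$v_1=0,\qquad v_2=K_0|u_1|^\beta-3,\qquad v_{i+1}=K(|u_i|^\beta-1)\quad(2\le i\le k+1). \tag{17}$$

These coefficients do not depend on $N$. We take $N$ to be a sufficiently large fixed power of $\lceil r/\xi\rceil$. For $\omega\in[0,\xi]$, Lemma 3(b) then gives $|u_i-v_i|\le2\xi$ at every gate.

The next lemma is the classical nested-interval argument of one-dimensional dynamics [13]. Piantadosi [14] used a related idea to fit data with one parameter.

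**Lemma 4.** *For all signs $s_2,\dots,s_{k+2}\in\{-1,1\}$, some $\omega\in[0,\xi]$ satisfies $|u_i-s_i|\le\xi$ for $2\le i\le k+2$.*

**Proof of Lemma 4.** At $\omega=0$ we have $|u_1|\le\varepsilon$, so $u_2\le K_0\varepsilon^\beta-3+2\xi\le-2$. At $\omega=\xi$ we have $u_1\ge\xi/(1600(r+1)^2)$, so $v_2\ge3$ and $u_2\ge2$.

Suppose that the range of $u_i$ on a closed interval contains $[-2,2]$. By continuity, some closed subinterval is mapped onto $[s_i-\xi,s_i+\xi]$. On this subinterval, $|u_i|$ takes both values $1\pm\xi$. We have

$$K\big((1+\xi)^\beta-1\big)\ge4,\qquad K\big((1-\xi)^\beta-1\big)\le-4.$$

So, if $i\le k+1$, the range of $u_{i+1}$ on the subinterval contains $[-2,2]$. Induction completes the proof. □

**Proof of Theorem 3.** Take $r=k+2$, $\xi=1/10$ and $B=(r+1)/T$. For $2\le i\le k+1$, let $\lambda^i(y)$ be the expression for $v_i$ in (17), with $y_{i-1}$ in place of $|u_{i-1}|^\beta$. The test inputs are the vectors $\mathbf x^{\lambda^i}$.

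Given any signs, choose $\omega$ by Lemma 4. Then $|v_i-s_i|\le3/10$. Lemma 3(b) and (15) give $s_i\,p^L\cdot\mathbf x^{\lambda^i}\ge\delta/(2N)$. By (16), the prescribed labels are obtained with margin at least $\delta/(40N)$. Since $N$ and $1/T$ are polynomial in $k$, this margin is at least $k^{-C}\eta^{1/\alpha}$. □

### 4.4. Hardness of Optimal Parameter Tuning

We use the NP-completeness of positive one-in-three satisfiability [15,16]. Its input is a collection of three-element sets of variables, called clauses. The question is whether some assignment makes exactly one variable true in each clause.

**Proof of Theorem 4.** After adding unused variables, the formula has $k$ variables, indexed by $2,\dots,k+1$, and at most $k$ clauses. We represent true by $+1$ and false by $-1$.

Use the gates (17). For each clause $\{i,i',i''\}$, add a gate $j>k+2$ with

$$v_j=v_i+v_{i'}+v_{i''}+1.$$

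This is affine in the earlier quantities $|u_1|^\beta,\dots,|u_k|^\beta$, as required. Put $\lambda_*=\beta/1000$ and

$$\Pi(y)=\sum_{j>k+2}y_j+K^{-\beta}\sum_{i=3}^{k+2}y_i,\qquad\lambda^\pm(y)=\lambda_*-\Pi(y)\pm y_0.$$

The test samples are $(\mathbf x^{\lambda^+},1)$ and $(-\mathbf x^{\lambda^-},0)$. Choose $\xi$ and then $N$, with $1/\xi$ and $N$ polynomial in $k$, so that

$$2k(11\xi)^\beta+\xi\le\lambda_*/4,\qquad(2k+3)\varepsilon\le\lambda_*/4. \tag{18}$$

*Suppose that the formula has a solution $s$.* Choose $\omega$ by Lemma 4, with $s_{k+2}=1$. Then $|v_i-s_i|\le3\xi$ for each variable. Hence $|u_j|\le11\xi$ at each clause gate. Also $|u_i|/K\le\xi$ for $3\le i\le k+2$. Lemma 3 yields

$$\Pi(y)\le2k(11\xi)^\beta+2k\varepsilon,\qquad|y_0|\le\xi+2\varepsilon.$$

By (15), (16) and (18), both test margins are at least $\lambda_*\delta/(40N)\ge k^{-C}\eta^{1/\alpha}$.

*Conversely, suppose that some $\tau\in[0,1]$ classifies both samples correctly.* By (15),

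$$\Pi(y)+|y_0|\le\lambda_*+\varepsilon. \tag{19}$$

Lemma 3(a) gives

$$|\omega|/20-(2k+1)\varepsilon(1+|\omega|)\le\lambda_*+\varepsilon.$$

Together with (18), this forces $|\omega|\le1/20$. Thus Lemma 3(b) applies, and $|u_i-v_i|\le1/10$ at every gate. From (19) we also obtain

$$\sum_{j>k+2}|u_j|^\beta+\sum_{i=3}^{k+2}|u_i/K|^\beta\le2\lambda_*.$$

So all the numbers $|u_j|$ and $|u_i|/K$ in these sums are at most $\beta/10$. For each variable $i$, it follows that

$$\big||u_i|^\beta-1\big|=|v_{i+1}|/K\le\beta/8.$$

Since $(5/4)^\beta-1\ge\beta/5$ and $1-(3/4)^\beta\ge\beta/4$, we get $\big||u_i|-1\big|\le1/4$. Set $s_i=\operatorname{sgn}u_i$. For every clause,

$$|s_i+s_{i'}+s_{i''}+1|\le3\Big(\frac14+\frac1{10}\Big)+\frac1{10}+\frac1{10}<2.$$

The left side is an even integer, so it is zero. Therefore $s$ solves the formula. It follows that, for an unsolvable formula, every $\tau$ gives a test accuracy of at most 50%.

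Finally, $S\le k^C$ does not depend on $J$. Since $\theta>1/\alpha$, a value of $J$ polynomial in $k$ gives

$$k^{-C}\eta^{1/\alpha}\ge C_0(S\eta)^\theta.$$

Then $1/\eta$, $L$ and $1/\delta$ are polynomial in $k$. By Lemma 2, the instance can be written down in polynomial time. □

### 4.5. Comparison of Different Training Algorithms

The three algorithms compared in [3] behave differently under small perturbations.

*Ordinary BP has no additive term.* On a short instance, Gronwall's inequality and (2) show that the outputs for learning rates $\eta',\eta''\in[0,\eta]$ differ by $O(|\eta'-\eta''|/\eta)$. Rounding errors also propagate in a Lipschitz way. Grid search therefore tunes the learning rate in polynomial time at every inverse-polynomial margin.

*MIF has an additive term of exact order $\eta^{1/\alpha}$.* Take $E(w)=-w$ and $\tau>0$. The runs from $0$ and from $\epsilon\eta^{1/\alpha}$ differ after one step by at least $c\epsilon^\beta\eta^{1/\alpha}$. Choosing a small fixed $\epsilon$ shows that the last term of (5) cannot be replaced by $o(\eta^{1/\alpha})$.

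*Purely fractional BP has a term that does not vanish with $\eta$.* Its multiplier is $c|u|^\beta$. For the same $E$, the run from $0$ never moves. If $c\eta^\beta\le1$, the run from $\eta$ satisfies $(w^{l+1})^\alpha\ge(w^l)^\alpha+\alpha c\eta/2$. Hence $w^L\ge(\alpha cT/2)^{1/\alpha}$. The integer-order term of MIF thus reduces the worst-case additive term from constant order to order $\eta^{1/\alpha}$.

The remaining term can be removed by changing the discretization. The mirror update

$$\psi(w_i^{l+1})=\psi(w_i^l)+\eta g_i(w^l)$$

discretizes the same differential equation as (3), as in [12]. On $[-2,2]$ we have $\psi'\ge1/4$ and $|\partial_c\psi|\le4$. Summing the update and applying Gronwall's inequality shows that, on a short instance, its weights are Lipschitz in $\tau$ with an absolute constant. Grid search then works at every inverse-polynomial margin.

The lower bounds have limitations. They concern the exact recursion (3), with training samples, test samples and initial weights designed for the purpose. They do not show that tuning is hard on MNIST or under random initialization. The behavior of typical instances remains open.

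## 5. Conclusions

For bounded weights and a bounded horizon, MIF training is Lipschitz stable up to a resolution of order $\eta^{1/\alpha}$. On short instances with rational $\alpha$, this gives a complete dichotomy in the margin exponent. Grid search tunes the mixing parameter in polynomial time for $\theta\le1/\alpha$, and tuning is NP-hard for $\theta>1/\alpha$. At the same threshold, the worst-case number of arbitrary test labels that this parameter can fit changes from logarithmic to polynomial in $1/\eta$. The obstruction comes from discrete steps through zero, and the mirror form of the update removes it.
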